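# How Much of the Cost of Decomposability Can Model Averaging Remove?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decomposable model that contains a non-decomposable Gaussian graphical model must estimate superfluous edges. We ask how much of the resulting Kullback-Leibler risk can be removed by averaging over triangulations. Posterior weights remove none of it asymptotically, but other weights can remove almost all of it. The best fixed weights are governed by the least expected number of superfluous edges shared by two independent random triangulations. For a cycle on $v$ vertices, the Bayesian average pays for $v-3$ extra parameters, while an equally weighted average of $v$ triangulations pays for a bounded number. For planar graphs, and all graphs excluding a fixed minor, the cost is bounded per independent cycle. For lattices there is a transition at dimension four. In dimensions two and three, a suitable average has the same order of risk as the maximum likelihood estimate under the true graph. From dimension four on, no average of minimal triangulations does, even if its weights depend on the data and the true covariance matrix.

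**Keywords:** Gaussian graphical models, decomposable, triangulation, model averaging, Kullback-Leibler risk, nested dissection

## 1 Introduction

A Gaussian graphical model sets to zero those entries of the inverse covariance matrix $\Omega$ that correspond to the missing edges of a graph $G=(V,E)$ (Dempster 1972; Lauritzen 1996). When $G$ is decomposable, estimates and marginal likelihoods have closed forms, and for this reason many Bayesian methods use no other graphs. Such a method can represent a non-decomposable truth only through a triangulation, that is, a decomposable supergraph. Each added edge is a parameter whose true value is zero. On a large lattice these parameters outnumber the real ones.

Fitch, Jones and Massam (2014) showed that the posterior settles on the smallest triangulations and divides its mass among them in a way that stays random. Niu et al. (2021) proved concentration on minimal triangulations when the dimension grows. Fitch et al. also found that averaging made little difference to predictions for cycles, which they attributed to the different triangulations giving nearly the same covariance matrix; see also the summary in Green and Thomas (2018). They suggested that a more diverse list of graphs might do better. This raises the question studied here: how well can an average of decomposable fits perform, and which feature of $G$ decides it?

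We first note that posterior averaging has exactly the asymptotic risk of one fixed triangulation. This identity is not new in substance. It is what singular learning theory gives for a union of models of equal dimension (Watanabe 2009), and its proof is a Stein calculation like that of Leung and Barron (2006).

The main results concern other weights. We reduce the problem to finding a random triangulation with small expected overlap, a quantity studied for spanning trees and general set families by Albin et al. (2021). We compute it exactly for cycles, bound it for all graphs excluding a minor, and determine its order for lattices of every dimension. Averages of precision estimates have been proposed over variable orderings (Kang and Deng 2020) and over directed graphs (Liu et al. 2026). We know of no earlier bounds on the cost of triangulation under averaging. For a single triangulation that cost is the minimum fill-in, which is of order $v\log v$ for a square lattice on $v$ vertices (George 1973; Hoffman et al. 1973) and $v^{4/3}$ for a cubic lattice. Averaging reduces both to order $v$.

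Section 2 derives the asymptotic risks. Section 3 constructs the weights, and Section 4 compares the resulting estimates and gives a finite sample bound. Section 5 is a discussion. Two proofs are deferred to the appendix.

## 2 Asymptotic behavior of model averages

### 2.1 Preliminaries

The rows of the $n\times v$ matrix $X$ are independent $N_v(0,\Sigma)$, and $S=X^TX/n$. The true graph $G$ has an edge $ab$ exactly when $\Omega_{ab}\ne0$, where $\Omega=\Sigma^{-1}$ and $a\ne b$. The extreme eigenvalues of $\Sigma$ are $\lambda_-$ and $\lambda_+$, and $\kappa=\lambda_+/\lambda_-$. Except in Section 4.2, risks are limits as $n\to\infty$ with $\Sigma$ fixed.

Let $N$ be the set of non-edges of $G$. The *fill* of a triangulation $T$ is the set $F(T)\subseteq N$ of edges it adds, and $f(G)=\min_T|F(T)|$. We call $T$ *minimal* if it contains no other triangulation.

To eliminate a vertex is to join its remaining neighbors to each other and set it aside. Eliminating all vertices in some order produces a triangulation. In it, $a$ and $b$ are adjacent exactly when $G$ has a path between them whose interior vertices precede both (Rose et al. 1976). Every minimal triangulation arises in this way, so there are at most $v!$ of them.

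Write $\hat\Omega_H$ for the maximum likelihood estimate under a graph $H$. If $H$ is decomposable, with cliques $C$ and separators $D$, then

$$\hat\Omega_H=\sum_C[S_C^{-1}]^0-\sum_D[S_D^{-1}]^0, \tag{1}$$

where $[\cdot]^0$ pads a matrix with zeros. The loss of an estimate $K$ is

$$KL(K)=\tfrac12\{\operatorname{tr}(\Sigma K)-v-\log\det(\Sigma K)\}.$$

Give the symmetric matrices the trace inner product, with orthonormal basis $B_{aa}=e_ae_a^T$ and $B_{ab}=(e_ae_b^T+e_be_a^T)/\sqrt2$. The map $\mathcal A(Y)=\Sigma^{1/2}Y\Sigma^{1/2}$ is self-adjoint, with eigenvalues in $[\lambda_-,\lambda_+]$. Let $\mathcal L_H$ be the image under $\mathcal A$ of the matrices that vanish on the non-edges of $H$, and let $P_H$ be the orthogonal projection onto $\mathcal L_H$. For a triangulation $T$, the operator $Q_T=P_T-P_G$ is an orthogonal projection of rank $|F(T)|$.

Put

$$Z_n=\sqrt{n/2}\,(I-\Sigma^{-1/2}S\Sigma^{-1/2}),\qquad \eta(K)=\sqrt{n/2}\,\mathcal A(K-\Omega).$$

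Then $Z_n$ converges in distribution to a standard Gaussian vector $Z$ in the space of symmetric matrices. Let $\ell$ be the log likelihood. Expanding the log determinant gives, uniformly over bounded $\eta=\eta(K)$,

$$2n\,KL(K)=\|\eta\|^2+o(1),\qquad \ell(K)-\ell(\Omega)=\langle Z_n,\eta\rangle-\tfrac12\|\eta\|^2+o(1).$$

Since $\ell$ is concave, it follows for every $H\supseteq G$ that

$$\eta(\hat\Omega_H)=P_HZ_n+o_P(1),\qquad \ell(\hat\Omega_H)-\ell(\Omega)=\tfrac12\|P_HZ_n\|^2+o_P(1). \tag{2}$$

In particular $2n\,KL(\hat\Omega_G)$ is asymptotically chi-squared with $v+|E|$ degrees of freedom.

For a probability vector $w$ on triangulations, let $\hat\Omega_w=\sum_Tw_T\hat\Omega_T$. By (2), uniformly in $w$,

$$2n\{KL(\hat\Omega_w)-KL(\hat\Omega_G)\}=\Big\|\sum_Tw_TQ_TZ_n\Big\|^2+o_P(1). \tag{3}$$

The *excess risk* of an estimate $K$ is the mean of the limiting distribution of $2n\{KL(K)-KL(\hat\Omega_G)\}$. It can be read as a number of extra parameters, since for $\hat\Omega_T$ it equals $|F(T)|$. By the delta method, averaging the covariance matrices instead of their inverses gives the same limits.

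### 2.2 Posterior weights

Give each decomposable graph a hyper-inverse Wishart prior with parameters $(\delta,\Phi)$, updated to $(\delta^*,\Phi^*)$. We allow both versions used by Fitch et al. (2014). In the first, $(\delta,\Phi)$ is fixed and $(\delta^*,\Phi^*)=(\delta+n,\Phi+nS)$. In the fractional version, $(\delta,\Phi)=(1,S)$ and $(\delta^*,\Phi^*)=(n,nS)$.

**Lemma 1:** For each decomposable graph $H$ there is a constant $\gamma_H$ such that

$$\log p(X\mid H)=\ell(\hat\Omega_H)-\tfrac12(v+|E(H)|)\log n+\gamma_H+o_P(1).$$

Moreover, $\mathbb E(\Omega\mid H,X)=\hat\Omega_H+O_P(1/n)$.

**Proof:** This is a standard expansion, verified in the appendix.

Fix any prior on decomposable graphs that gives positive mass to some triangulation of $G$. Let $k$ be the smallest fill size among such triangulations, and let $\mathcal T$ be the set of those attaining it. For a prior with full support, $k=f(G)$.

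**Theorem 1:** The Bayesian model average $\mathbb E(\Omega\mid X)$ has excess risk exactly $k$. If $|\mathcal T|\ge2$, the estimate from the most probable graph has excess risk greater than $k$.

**Proof:** If $H\not\supseteq G$, then (1) converges to a matrix other than $\Omega$, so $\{\ell(\hat\Omega_H)-\ell(\Omega)\}/n$ has a negative limit. By Lemma 1 the posterior probability of $H$ is exponentially small. Triangulations outside $\mathcal T$ have posterior probability $o_P(1)$ and $\eta=O_P(1)$. Neither kind of graph affects the limit.

By (2) and Lemma 1, the posterior probability of $T\in\mathcal T$ is $w_T(Z_n)+o_P(1)$, where

$$w_T(z)\propto\exp\{c_T+\tfrac12\|Q_Tz\|^2\}$$

for constants $c_T$. The excess risk is therefore $\mathbb E\|g(Z)\|^2$, with $g(z)=\sum_Tw_T(z)Q_Tz$.

Now $\nabla w_T=w_T(Q_Tz-g)$ and $\operatorname{tr}Q_T=k$, so

$$\operatorname{div}g=k+\sum_Tw_T\|Q_Tz\|^2-\|g\|^2=k+\langle z,g\rangle-\|g\|^2.$$

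Both $g$ and its derivatives grow at most polynomially, so Gaussian integration by parts gives $\mathbb E\operatorname{div}g(Z)=\mathbb E\langle Z,g(Z)\rangle$. Hence $\mathbb E\|g(Z)\|^2=k$.

For the second claim, let $T_0$ maximize $c_T$ and let $\hat T$ maximize $w_T(Z)$. For distinct members of $\mathcal T$, the operator $Q_T-Q_{T'}$ is nonzero with trace zero. Thus ties have probability zero, and $\hat T\ne T_0$ has positive probability. On that event $\|Q_{\hat T}Z\|^2>\|Q_{T_0}Z\|^2$ almost surely, so $\mathbb E\|Q_{\hat T}Z\|^2>k$. □

### 2.3 Other weights

For fixed weights, (3) shows that the excess risk is

$$R(w)=\operatorname{tr}\bar Q^2,\qquad \bar Q=\sum_Tw_TQ_T.$$

For $e\in N$, let $p_e=\sum_{T:e\in F(T)}w_T$ be its inclusion probability. Then $\|p\|^2=\sum_ep_e^2$ is the expected number of fill edges common to two independent draws from $w$. Define the *overlap* of $G$ by

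$$\varphi(G)=\min_w\|p\|^2.$$

Passing to smaller triangulations cannot increase any $p_e$, so the minimum is attained by weights on minimal triangulations.

**Theorem 2:** For all fixed weights, $\kappa^{-4}\|p\|^2\le R(w)\le\kappa^4\|p\|^2$. In particular, the least excess risk for fixed weights is within a factor $\kappa^4$ of $\varphi(G)$.

**Proof:** Define $M:\mathbb R^N\to\mathcal L_G^\perp$ by $Mx=(I-P_G)\mathcal A(\sum_ex_eB_e)$. Then $\|Mx\|$ is the minimum of $\|\mathcal A(\sum_ex_eB_e+Y)\|$ over matrices $Y$ vanishing on $N$. Therefore

$$\lambda_-\|x\|\le\|Mx\|\le\lambda_+\|x\|,$$

and $M$ is a bijection.

The range of $Q_T$ is spanned by the columns of $M$ indexed by $F(T)$. Their Gram matrix has eigenvalues in $[\lambda_-^2,\lambda_+^2]$. If $D_T$ is the diagonal indicator matrix of $F(T)$, it follows that $\lambda_+^{-2}MD_TM^*\preceq Q_T\preceq\lambda_-^{-2}MD_TM^*$. Averaging, with $D=\operatorname{diag}(p)$, gives

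$$\lambda_+^{-2}MDM^*\preceq\bar Q\preceq\lambda_-^{-2}MDM^*. \tag{4}$$

The operator $MDM^*$ has the same eigenvalues as $D^{1/2}M^*MD^{1/2}$, which lies between $\lambda_-^2D$ and $\lambda_+^2D$. So each ordered eigenvalue of $\bar Q$ is within a factor $\kappa^2$ of the corresponding ordered entry of $p$. □

Weights that depend on the data might do better by cancelling the noise. To bound this gain, let $R^*$ be the excess risk of an oracle that knows $\Omega$ and chooses, for each data set, the average of minimal triangulations with least loss. By (3),

$$R^*=\mathbb E\min_w\Big\|\sum_Tw_TQ_TZ\Big\|^2.$$

**Theorem 3:** Let $x\in\mathbb R^N$ be nonnegative and nonzero. Put $b=\max_ex_e$ and $m=\min_T\sum_{e\in F(T)}x_e$. Then $\varphi(G)\ge m^2/\|x\|^2$. If $m\ge64\kappa^2b\,v\log v$, then also

$$R^*\ge\frac{m^2}{32\kappa^2\|x\|^2}.$$

Consequently $R^*\ge\varphi(G)/(32\kappa^2)$ whenever $\varphi(G)\ge64\kappa^2v\log v$.

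**Proof:** The first claim is the inequality $m\le\langle p,x\rangle\le\|p\|\|x\|$, the easy half of the duality used by Albin et al. (2021).

For the second, work in $\mathcal L_G^\perp$ and put $\Theta=M\operatorname{diag}(x)M^{-1}$. Fix $T$, and let $y=\sum_{e\in F(T)}x_e\ge m$. The range of $Q_T$ has a basis of eigenvectors of $\Theta$ with eigenvalues $x_e$, $e\in F(T)$. Also $\Theta Q_T=M\operatorname{diag}(x)D_TM^{-1}Q_T$. The symmetric part $W$ of $\Theta Q_T$ therefore satisfies

$$\operatorname{tr}W=y,\qquad\|W\|_{\rm op}\le\kappa b,\qquad\|W\|_{\rm HS}^2\le\kappa^2by,$$

where HS denotes the Hilbert-Schmidt norm.

Since $s-\frac12\log(1+2s)\le2s^2$ for $|s|\le1/4$, diagonalizing $W$ gives

$$\log\mathbb E\exp\{-t(\langle Z,WZ\rangle-y)\}\le2t^2\kappa^2by\qquad\text{for }0\le t\le1/(4\kappa b).$$

Taking $t=1/(8\kappa^2b)$ yields

$$\mathbb P(\langle\Theta^*Z,Q_TZ\rangle\le y/2)\le e^{-y/(32\kappa^2b)}\le v^{-2v}.$$

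There are at most $v!$ minimal triangulations. So with probability at least $3/4$, all of them satisfy $\langle\Theta^*Z,Q_TZ\rangle>m/2$. By Markov's inequality, $\|\Theta^*Z\|\le2\kappa\|x\|$ with probability at least $3/4$. When both events occur, the Cauchy-Schwarz inequality gives $\|\sum_Tw_TQ_TZ\|\ge m/(4\kappa\|x\|)$ for every $w$. This proves the bound on $R^*$.

Finally, take $x$ to be the optimal vector $p$. Moving weight toward any one triangulation cannot decrease $\|p\|^2$, so $m\ge\|p\|^2=\varphi(G)$. Also $b\le1$, and the last claim follows. □

## 3 Methods

### 3.1 Fans for cycles

The *fan* $T_a$ of a cycle joins the vertex $a$ to every other vertex. It has $v-3$ fill edges, the smallest possible number. Let $\Gamma$ be the correlation matrix of $\Sigma$.

**Theorem 4:** Let $G$ be a cycle with $v\ge4$. Then $\varphi(G)=2(v-3)/v$, and $R(w)\ge2(v-3)/v$ for all fixed weights. The equally weighted average of the $v$ fans has excess risk

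$$1+\frac{\operatorname{tr}\Gamma^2}{v}+O(v^{-1/4}),$$

where the implied constant depends only on $\kappa$, and $\operatorname{tr}\Gamma^2/v\le\kappa$.

**Proof:** For any weights, $\sum_ep_e=\operatorname{tr}\bar Q\ge v-3$. The number of non-edges, which also bounds the rank of $\bar Q$, is $v(v-3)/2$. Both lower bounds follow from the Cauchy-Schwarz inequality. For the fans $p_e=2/v$, which attains the bound on $\varphi(G)$. By (4), $\|\bar Q\|_{\rm op}\le2\kappa^2/v$ for these weights.

Define the unit vectors $u_a=\Sigma^{1/2}e_a/\sqrt{\Sigma_{aa}}$. The matrix $\Psi=\sum_au_au_a^T$ has the same eigenvalues $\psi_i$ as $\Gamma$. They sum to $v$ and are at most $\kappa$. The subspace $\{u_ay^T+yu_a^T:y\in\mathbb R^v\}$ has dimension $v$ and lies in $\mathcal L_{T_a}$. The projection onto it is

$$\Pi_a(Y)=u_au_a^TY+Yu_au_a^T-(u_a^TYu_a)u_au_a^T.$$

The average of these projections is $\bar\Pi=(\Lambda-\Lambda')/v$, where $\Lambda(Y)=\Psi Y+Y\Psi$, the operator $\Lambda'$ has rank at most $v$, and $0\preceq\Lambda'\preceq\Lambda\preceq2\kappa I$. Moreover

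$$\operatorname{tr}\Lambda^2=\sum_{i\le j}(\psi_i+\psi_j)^2=v^2+(v+2)\operatorname{tr}\Gamma^2.$$

Hence $\|\bar\Pi\|_{\rm op}\le2\kappa/v$ and $\|\bar\Pi\|_{\rm HS}^2=1+\operatorname{tr}\Gamma^2/v+O(v^{-1/2})$.

It remains to compare $\bar Q$ with $\bar\Pi$. Since $P_{T_a}\Pi_a=\Pi_a$,

$$\|Q_{T_a}-\Pi_a\|_{\rm HS}^2=2\operatorname{tr}(P_G\Pi_a)-3.$$

As $P_G$ has rank $2v$, the average of this over $a$ is at most $8\kappa$. Each difference has rank at most $2v$, so $\bar Q-\bar\Pi$ has trace norm at most $4\sqrt{\kappa v}$. Its operator norm is at most $2\kappa^2/v$. Multiplying these bounds gives $\|\bar Q-\bar\Pi\|_{\rm HS}^2=O(v^{-1/2})$, and the result follows. □

### 3.2 Random dissection for planar and minor-free graphs

A *minor* of $G$ is obtained by deleting vertices and edges and contracting edges. Planar graphs, for instance, have no $K_5$ minor. The usual way to triangulate such graphs is nested dissection, which splits the graph recursively along small separators. We use larger separators, most of whose vertices are chosen at random. This adds more edges, but makes nearly every one of them unlikely.

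**Lemma 2:** For each graph $H$ there is a constant $C_H$ such that $\varphi(G)\le C_Hv$ for every $G$ with no $H$ minor.

**Proof:** The construction is given in the appendix.

Let $\beta(G)$ be the number of independent cycles of $G$, which is $|E|-v$ plus the number of components. For a planar graph it is the number of bounded faces.

**Theorem 5:** For each graph $H$ there is a constant $C_H'$ such that $\varphi(G)\le C_H'\beta(G)$ for every $G$ with no $H$ minor. Hence there are weights, depending only on $G$, with excess risk at most $C_H'\kappa^4\beta(G)$.

**Proof:** Components can be treated separately. Vertices of degree at most one can be removed repeatedly, since they need no fill and do not affect $\beta$. A cycle has $\varphi<2$. We may therefore suppose that $G$ is connected and consists of $r\ge1$ vertices of degree at least three, joined by $q$ paths, possibly closed, whose interior vertices have degree two.

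From $q-r=\beta-1$ and $2q\ge3r$ we get $r\le2\beta$ and $q\le3\beta$. Contract each path of length greater than three to length three. The resulting simple graph $G_0$ has no $H$ minor, at most $8\beta$ vertices and at most $9\beta$ edges, and $G$ is a subdivision of it.

Take an optimal random triangulation of $G_0$. Each subdivided edge of $G_0$ forms a cycle with the path that replaces it. Triangulate that cycle by a uniformly chosen fan. Gluing decomposable graphs along an edge preserves decomposability, so this gives a triangulation of $G$.

Each subdivided edge contributes $1$ to $\|p\|^2$, and the chords of its cycle contribute less than $2$. Thus $\varphi(G)\le\varphi(G_0)+27\beta\le(8C_H+27)\beta$. □

### 3.3 Rotated dissection for lattices

Let $G$ be the nearest neighbor graph on $\{1,\dots,L\}^d$, so that $v=L^d$. We dissect it along a grid that is randomly shifted, as in Arora (1998), and also randomly rotated. The rotation makes it unlikely that two given distant vertices lie on the same separating plane.

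**Theorem 6:** For fixed $d\ge2$, as $L\to\infty$,

$$\varphi(G)\asymp\begin{cases}v,&d=2,3,\\ v\log v,&d=4,\\ v^{2-4/d},&d\ge5.\end{cases}$$

If $\kappa$ is bounded, the least excess risk for fixed weights has the same order. For $d\ge4$, so does the oracle risk $R^*$.

**Proof:** Constants in this proof depend only on $d$.

*Upper bound.* Suppose $d\ge3$. For $d=2$, apply the same construction to the lattice placed in $\mathbb R^3$. Choose $J$ with $2^J\ge L$. Let $O$ be a uniform orthogonal matrix, let $\xi$ be independent and uniform on $[0,2^J)^d$, and put $y(a)=Oa+\xi$. For $0\le j\le J$, let $V_j$ contain the vertices $a$ for which some coordinate of $y(a)$ is within distance $1$ of $2^j\mathbb Z$. These sets decrease from $V_0=V$. Eliminate $V_0\setminus V_1$ first, then $V_1\setminus V_2$, and so on, ending with $V_J$.

Suppose $ab$ is a fill edge and $a\notin V_j$. Then some path from $a$ to $b$ avoids $V_j$, except possibly at $b$. Adjacent vertices outside $V_j$ are mapped into the same grid cube of side $2^j$. Hence $\|a-b\|\le\sqrt d\,2^j+1\le2\sqrt d\,2^j$.

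Given $a,b$ with $\|a-b\|>2\sqrt d$, take the largest $j$ with $2\sqrt d\,2^j<\|a-b\|$. Then $j\le J$, and $ab$ can be a fill edge only if both ends are in $V_j$. This requires some coordinates $y_i(a)$ and $y_{i'}(b)$ to be within $1$ of $2^j\mathbb Z$.

For $i\ne i'$, that has probability at most $4\cdot4^{-j}$, by independence of $\xi_i$ and $\xi_{i'}$. For $i=i'$, it forces $(O(a-b))_i$ to be within $2$ of one of a bounded number of multiples of $2^j$. A coordinate of a uniform unit vector has bounded density when $d\ge3$, so this has probability at most $C2^{-j}$. Given $O$, the condition on $y_i(a)$ has probability at most $2\cdot2^{-j}$. Altogether

$$p_{ab}\le C\|a-b\|^{-2}, \tag{5}$$

a bound that is trivial for the remaining pairs. Thus $\|p\|^2\le Cv\sum_{s=1}^Ls^{d-5}$, which has the stated order.

*Lower bound.* For $d=2,3$, take $q\ge cv$ disjoint unit squares, and let $x$ indicate their diagonals. In Theorem 3, $m\ge q$ and $\|x\|^2=2q$, so $\varphi(G)\ge q/2$.

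Next consider a box of side $s$. The restriction of a triangulation to the box is decomposable. It therefore has a complete subgraph whose removal leaves no component with more than $s^d/2$ vertices (Gilbert et al. 1984). Join each ordered pair of vertices of the box by the lattice path that corrects the coordinates in turn. At least half of these $s^{2d}$ paths meet the complete subgraph, and each vertex lies on at most $ds^{d+1}$ of them. So the subgraph has at least $s^{d-1}/(2d)$ vertices. Since lattice degrees are bounded, for large $s$

$$\text{every triangulation has at least }cs^{2d-2}\text{ fill edges inside the box.} \tag{6}$$

For $d\ge5$, take $x\equiv1$. Then $m\ge cL^{2d-2}$ and $\|x\|^2\le L^{2d}$, so $m^2/\|x\|^2\ge c'v^{2-4/d}$.

For $d=4$ and each $j$ with $\sqrt L\le2^j\le L$, choose $\lfloor L/2^j\rfloor^4$ disjoint boxes of side $2^j$. Let $x^{(j)}$ equal $4^{-j}$ on non-edges inside one of these boxes, and zero elsewhere. By (6), its sum over the fill of any triangulation is at least $cv$. For $i\le j$,

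$$\langle x^{(i)},x^{(j)}\rangle\le4^{-i-j}\,v2^{4i}=v4^{-(j-i)}.$$

So $x=\sum_jx^{(j)}$ has $m\ge c'v\log v$, $\|x\|^2\le Cv\log v$ and $b\le C/L$.

For both $d=4$ and $d\ge5$, the ratio $m/(bv\log v)$ tends to infinity. Theorem 3 therefore gives the lower bounds on both $\varphi(G)$ and $R^*$. The remaining statements follow from Theorem 2. □

## 4 Comparisons

### 4.1 Large samples

Table 1 collects the results. The lattice values of $f(G)$ follow by summing (5) and using (6), except for the lower bound when $d=2$, which is due to Hoffman et al. (1973).

Table 1: Excess risk for bounded $\kappa$. Entries give the order of magnitude, except $v-3$, which is exact. In every row the risk of $\hat\Omega_G$ itself is of order $v$.

| True graph | Bayesian average, or best single triangulation | Best fixed weights |
|---|---|---|
| Cycle | $v-3$ | $1$ |
| Lattice, $d=2$ | $v\log v$ | $v$ |
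| Lattice, $d=3$ | $v^{4/3}$ | $v$ |
| Lattice, $d=4$ | $v^{3/2}$ | $v\log v$ |
| Lattice, $d\ge5$ | $v^{2-2/d}$ | $v^{2-4/d}$ |

The cycles simulated by Fitch et al. (2014) have $\Omega_{aa}=20$ and nonzero off-diagonal entries equal to $9$. The eigenvalues of $\Omega$ are $20\{1+0.9\cos(2\pi j/v)\}$, so $\operatorname{tr}\Gamma^2/v\to(1-0.9^2)^{-1/2}$. By Theorem 4 the excess risk of the fan average tends to

$$1+0.19^{-1/2}\approx3.29.$$

Its risk relative to $\hat\Omega_G$ thus tends to $1$, while that of the Bayesian average tends to $3/2$. Theorem 1 applies even if the prior is uniform on these same fans. The whole difference is caused by updating the weights.

The weights in Section 3 depend on $G$, but $G$ need not be known in advance. The complete graph, and that graph less one edge $ab$, are both decomposable. By Lemma 1, their log marginal likelihood ratio grows linearly in $n$ if $ab\in E$, and is $O_P(\log n)$ otherwise. Thresholding at $\sqrt n$ recovers $G$ with probability tending to one. Weights computed from the recovered graph therefore have the same excess risk.

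Long lists of graphs are not needed either. Equal weights on $h$ independent draws from $w$ have expected overlap at most $\|p\|^2+h^{-1}\sum_ep_e$. By (5), $O(\log v)$ triangulations attain the optimal order for the square lattice, and $O(v^{1/3})$ for the cubic lattice.

### 4.2 Finite samples

The gain is already present when $n$ is a small multiple of $v$. Let $\tilde\Omega_T$ be obtained from (1) by multiplying the term for each clique or separator of size $c$ by $(n-c-1)/n$. This is the minimum variance unbiased estimate under $T$ (Wiesel et al. 2010). Put $\tilde\Omega_w=\sum_Tw_T\tilde\Omega_T$.

**Theorem 7:** Let $w$ be fixed weights on triangulations of maximum degree at most $\Delta$, and let $n\ge\Delta+5$. With no condition on $\kappa$,

$$\mathbb E\sum_{a\le b}\frac{(\tilde\Omega_{w,ab}-\Omega_{ab})^2}{\Omega_{aa}\Omega_{bb}}\le\frac{2(v+|E|+\|p\|^2)}{n-\Delta-4}.$$

**Proof:** Fix $T$ and a vertex $a$. Let $W$ consist of $a$ and its neighbors in $T$, and put $s=|W|\le\Delta+1$ and $K=\Sigma_W^{-1}$. Throughout the model $T$, the Schur complement formula gives $K_{ab}=\Omega_{ab}$ and $K_{bb}\le\Omega_{bb}$ for $b\in W$. So $(n-s-1)\{(nS_W)^{-1}\}_{ab}$ is unbiased for $\Omega_{ab}$ throughout that model. By the inverse Wishart moment formulas its variance is

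$$\frac{(n-s+1)K_{ab}^2+(n-s-1)K_{aa}K_{bb}}{(n-s)(n-s-3)}\le\frac{2\Omega_{aa}\Omega_{bb}}{n-\Delta-4}.$$

The estimate $\tilde\Omega_{T,ab}$ is unbiased and is a function of the complete sufficient statistic. By the Lehmann-Scheffé theorem its variance obeys the same bound.

If $ab$ is a non-edge of $T$, then $\tilde\Omega_{T,ab}=\Omega_{ab}=0$. By Minkowski's inequality, the mean squared error of $\tilde\Omega_{w,ab}$ is at most the displayed bound, multiplied by $p_{ab}^2$ when $ab\in N$. Summing proves the theorem. □

For $n\ge2v+6$ and optimal weights, the bound is at most $4\{v+|E|+\varphi(G)\}/n$. This is $O(v/n)$ for all planar graphs and for the cubic lattice.

## 5 Discussion

The small benefit of averaging observed by Fitch et al. (2014) agrees with Theorem 1, but our results locate its cause in the weights. Different triangulations of a cycle make errors in different places, and equal weights on the fans cancel nearly all of them. The posterior favors the triangulations whose superfluous edges happen to fit the most noise, and this exactly offsets the gain. There is no conflict with the optimality of Bayes estimates, because the prior gives probability zero to a non-decomposable truth.

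The cost of decomposability is thus measured by two different quantities. For one graph, or for the posterior average, it is the minimum of $\sum_ep_e$. For the best fixed average it is, up to conditioning, the minimum of $\sum_ep_e^2$. For planar graphs with no cycle shorter than $g$ we have $\beta(G)\le6v/g$, so averaging becomes fully efficient as $g$ grows. At the other extreme, $\varphi(G)\ge f(G)^2/\binom v2$, so graphs that need order $v^2$ fill edges gain at most a constant factor.

The results have some limits. The asymptotic risks are pointwise in $\Sigma$, and Theorem 7 treats the weights as given, so neither accounts for errors in selecting $G$ at small sample sizes. The constant in Lemma 2 is very large. Finally, when $\varphi(G)$ is of smaller order than $v\log v$, Theorem 3 does not in general decide how much data dependent weights can gain.

## References

Albin, N., Clemens, J., Hoare, D., Poggi-Corradini, P., Sit, B., and Tymochko, S. (2021). "Fairest edge usage and minimum expected overlap for random spanning trees." *Discrete Mathematics*, 344. arXiv:1805.10112.

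Arora, S. (1998). "Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems." *Journal of the ACM*, 45: 753–782.

Baker, B. S. (1994). "Approximation algorithms for NP-complete problems on planar graphs." *Journal of the ACM*, 41: 153–180.

Demaine, E. D., Hajiaghayi, M., and Kawarabayashi, K. (2005). "Algorithmic graph minor theory: decomposition, approximation, and coloring." *Proceedings of the 46th IEEE Symposium on Foundations of Computer Science*, 637–646.

Dempster, A. P. (1972). "Covariance selection." *Biometrics*, 28: 157–175.

Dvořák, Z. and Sereni, J.-S. (2020). "On fractional fragility rates of graph classes." *Electronic Journal of Combinatorics*, 27(4). arXiv:1907.12634.

Fitch, A. M., Jones, M. B., and Massam, H. (2014). "The performance of covariance selection methods that consider decomposable models only." *Bayesian Analysis*, 9: 659–684.

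George, A. (1973). "Nested dissection of a regular finite element mesh." *SIAM Journal on Numerical Analysis*, 10: 345–363.

Gilbert, J. R., Rose, D. J., and Edenbrandt, A. (1984). "A separator theorem for chordal graphs." *SIAM Journal on Algebraic and Discrete Methods*, 5: 306–313.

Green, P. J. and Thomas, A. (2018). "A structural Markov property for decomposable graph laws that allows control of clique intersections." *Biometrika*, 105: 19–29.

Hoffman, A. J., Martin, M. S., and Rose, D. J. (1973). "Complexity bounds for regular finite difference and finite element grids." *SIAM Journal on Numerical Analysis*, 10: 364–369.

Kang, X. and Deng, X. (2020). "An improved modified Cholesky decomposition approach for precision matrix estimation." *Journal of Statistical Computation and Simulation*, 90: 443–464.

Lauritzen, S. L. (1996). *Graphical Models*. Oxford: Clarendon Press.

Leung, G. and Barron, A. R. (2006). "Information theory and mixing least-squares regressions." *IEEE Transactions on Information Theory*, 52: 3396–3410.

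Liu, H., Li, W., and Zhang, X. (2026). "Estimation of directed acyclic graphs by frequentist model averaging." arXiv:2605.25496.

Niu, Y., Pati, D., and Mallick, B. K. (2021). "Bayesian graph selection consistency under model misspecification." *Bernoulli*, 27: 637–672.

Rose, D. J., Tarjan, R. E., and Lueker, G. S. (1976). "Algorithmic aspects of vertex elimination on graphs." *SIAM Journal on Computing*, 5: 266–283.

Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press.

Wiesel, A., Eldar, Y. C., and Hero, A. O. (2010). "Covariance estimation in decomposable Gaussian graphical models." *IEEE Transactions on Signal Processing*, 58: 1482–1492.

## Appendix

**Proof of Lemma 1:** The marginal likelihood is a product of clique terms divided by separator terms. The term for a set $C$ of size $c$ is $(2\pi)^{-nc/2}h_C(\delta^*,\Phi^*)/h_C(\delta,\Phi)$, where

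$$h_C(\delta,\Phi)=\Gamma_c\Big(\frac{\delta+c-1}2\Big)\det(\Phi_C/2)^{-(\delta+c-1)/2}$$

and $\Gamma_c$ is the multivariate gamma function. For either prior, Stirling's formula shows that this term equals

$$(2\pi e)^{-nc/2}\det(S_C)^{-n/2}\,n^{-c(c+1)/4}$$

times a factor converging in probability to a positive constant. Over cliques and separators, the first two factors combine to the maximized likelihood, and the exponents of $n$ combine to $-(v+|E(H)|)/2$.

The posterior mean is (1) with $S_C^{-1}$ replaced by $(\delta^*+c-1)(\Phi_C^*)^{-1}=S_C^{-1}+O_P(1/n)$, and likewise for separators. □

**Proof of Lemma 2:** A *tree decomposition* of a graph is a tree of vertex sets, called bags, such that each edge lies in a bag and the bags containing any given vertex form a nonempty subtree. Completing every bag gives a triangulation. The *treewidth* is the least possible maximum bag size, minus one. We use two facts.

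(a) There is a constant $c=c(H)$ such that, for each $t\ge2$, the vertices of any graph with no $H$ minor can be partitioned into $t$ classes, possibly empty, so that deleting any one class leaves treewidth at most $ct$ (Demaine et al. 2005). For planar graphs this is the layering method of Baker (1994). Deleting a random class is the idea behind fractional fragility (Dvořák and Sereni 2020).

(b) The vertices of a graph with $s$ vertices and treewidth $\tau$ can be ordered so that, in every initial segment, at most $(\tau+1)(1+\log_2s)$ vertices have a neighbor outside the segment. To see this, list first a bag whose removal leaves components of size at most $s/2$. Then list the components one after another, each ordered recursively.

*Construction.* A *piece of level $j$* is a triple $(U,B_1,B_2)$ of disjoint vertex sets with

$$|U|\le2^{15j},\qquad|B_1|\le2^{10j},\qquad|B_2|\le2^{7j}.$$

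We call $U$ its interior and write $W=U\cup B_1\cup B_2$. Fix $j_0\ge1$ so large that, for all $j>j_0$,

$$6\cdot2^{9j}\le\tfrac122^{10(j-1)},\qquad2^{16}(c2^{6j}+1)(15j+3)\le\tfrac122^{7(j-1)}. \tag{7}$$

If $v\le2^{15j_0}$, the complete graph proves the lemma. Otherwise let $J$ be the least integer with $2^{15J}\ge v$, and start from the piece $(V,\emptyset,\emptyset)$ of level $J$. Split each piece of level $j>j_0$ as follows.

1. Apply (a) to $G[W]$ with $t=2^{6j}$. At least half the classes have size at most $2|W|/t\le6\cdot2^{9j}$. Choose $A_1$ uniformly among these. A given vertex lies in $A_1$ with probability at most $2\cdot2^{-6j}$.

2. Order $W\setminus A_1$ as in (b), and cut the order into intervals. End an interval as soon as it contains $2^{15(j-1)}$ vertices of $U$, or $\frac122^{10(j-1)}$ vertices of $B_1$, or $\frac122^{7(j-1)}$ vertices of $B_2$. The number of intervals is at most $2^{12}+|U|2^{-15(j-1)}\le2^{16}$.

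3. Let $A_2$ contain the vertices of $W\setminus A_1$ that have a neighbor in a later interval. By (b), $|A_2|\le2^{16}(c2^{6j}+1)(15j+3)$.

4. For each interval $I$, form a child with
$$U'=(U\cap I)\setminus A_2,\qquad B_1'=A_1\cup((B_1\cap I)\setminus A_2),\qquad B_2'=A_2\cup(B_2\cap I).$$

By (7), each child is a piece of level $j-1$. Give a split piece the bag $B_1\cup B_2\cup A_1\cup A_2$, and give a piece of level $j_0$ the bag $W$.

The vertex set of a child is $W'=I\cup A_1\cup A_2$. Every vertex and edge of $G[W]$ lies in some such set. Two children share only vertices of the parent's bag, and $W'$ meets that bag in $B_1'\cup B_2'$, which lies in the child's bag. By induction, the bags form a tree decomposition of $G$. Let $T$ be the resulting random triangulation.

*Counting pieces.* An interior vertex of a piece belongs to no other piece of the same level. So the number $m_j$ of pieces of level $j$ satisfies

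$$m_{j-1}\le2^{12}m_j+v2^{-15(j-1)}.$$

Starting from $m_J=1$, induction gives $m_j\le2^{15}v2^{-15j}$ for every outcome of the random choices.

*Bounding the overlap.* Call a piece *open* for a pair $ab$ if it contains both vertices and at least one is interior. Each level has at most one such piece, and the parent of an open piece is open.

Assign each edge $ab$ of $T$ to the piece nearest the root whose bag contains it. That piece is open for $ab$, since otherwise both vertices would lie in its parent's bag. For $j>j_0$, divide the edges assigned to level $j$ into two groups.

In the first group, both ends lie in $B_2\cup A_2$. There are at most $m_j(2\cdot2^{7j})^2\le Cv2^{-j}$ such edges.

In the second group, some end lies in $B_1\cup A_1$. There are at most $m_j(4\cdot2^{10j})^2\le Cv2^{5j}$ such edges. For $ab$ to be one of them, $a$ or $b$ must have been selected in step 1 by an open piece of some level $i\ge j$. Given the choices above level $i$, the open piece of that level, if there is one, is determined. So $ab$ falls in this group with probability at most

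$$\sum_{i\ge j}4\cdot2^{-6i}\le8\cdot2^{-6j}.$$

For each group, consider the vector of probabilities that the various pairs belong to it. Its squared norm is at most its largest entry times the sum of its entries, and this is at most $Cv2^{-j}$ in both cases. Level $j_0$ receives at most $m_{j_0}(3\cdot2^{15j_0})^2\le Cv$ edges, so its vector has squared norm at most $Cv$. By the triangle inequality,

$$\|p\|\le C\sqrt v\Big(1+\sum_{j>j_0}2^{-j/2}\Big),$$

where $C$ depends only on $H$. Hence $\varphi(G)\le C_Hv$. □
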